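# NASH EQUILIBRIA FOR THE STATIONARY NAVIER-STOKES SYSTEM: EXISTENCE AND NON-EXISTENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-player distributed control of the stationary Navier-Stokes system, with tracking functionals, in dimensions two and three. Fernández-Cara and Marín-Gayte solved the optimality system when the ratio $a/\mu$ of the tracking weight to the control weight is small, and they left open the existence of Nash equilibria. We prove that there is exactly one Nash equilibrium if $a/\mu\le c\min(\nu^2,\nu^3/r)$, where $\nu$ is the viscosity and $r$ bounds the targets. For large $r$, the order $\nu^3/r$ is optimal whenever the observation domains overlap away from the control domains. This follows from an open set of data that have a quasi-equilibrium but no equilibrium. We also prove existence without smallness of $a/\mu$ in two situations. In the first one, the targets are small and $a/\mu$ avoids a discrete set. In the second one, both players observe a neighborhood of the control domains and their targets are close to a generic common field of any size; here $a$, $\mu$ and $\nu$ are arbitrary.

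## 1. Introduction

We consider two controllers who act on the same steady viscous flow, each with a separate objective. Our aim is to find out when they can reach an equilibrium in the sense of Nash [14].

For linear PDEs and quadratic costs, each player faces a convex problem and the equilibria are the solutions to a linear optimality system; see [9, 17] and, for the Stokes equations, [2]. For some nonlinear equations, Roubíček [18, 19] obtained equilibria under conditions that make the individual costs convex. For the Navier-Stokes system, convexity is not available in general and a control may produce several states.

To be specific, let $\Omega\subset\mathbb R^N$, with $N=2$ or $3$, be a bounded connected open set with smooth boundary. Let $\omega_1,\omega_2,\mathcal O_1,\mathcal O_2$ be nonempty open subsets with $\omega_1\cap\omega_2=\emptyset$, and set $\omega:=\omega_1\cup\omega_2$. The state system is

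$$-\nu\Delta u+(u\cdot\nabla)u+\nabla p=f_11_{\omega_1}+f_21_{\omega_2},\quad \nabla\cdot u=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}$$

and the costs are

$$J_i(f_1,f_2,u):=\frac a2\int_{\mathcal O_i}|u-u_{id}|^2+\frac\mu2\int_{\omega_i}|f_i|^2,\qquad i=1,2, \tag{1.2}$$

where $a,\mu,\nu>0$ and $u_{id}\in L^2(\mathcal O_i)^N$.

As in [9, Definition 4.1], a pair $(f_1,f_2)\in L^2(\omega_1)^N\times L^2(\omega_2)^N$ is a *Nash equilibrium* if it has a state $u$ such that neither player can obtain a lower cost with any choice of their own control and any associated state. It is a *quasi-equilibrium* if it solves the first order optimality system.

Fernández-Cara and Marín-Gayte proved that a quasi-equilibrium exists if $a/\mu\le\beta$, for some $\beta$ depending on all the other data, and that every equilibrium is a quasi-equilibrium [9, Theorems 4.3 and 4.4]. They asked whether equilibria exist. We know of no later answer, even for small $a/\mu$.

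Our first goal is to replace their quasi-equilibrium by a unique equilibrium. We do this for $a/\mu\le c(\Omega)\min(\nu^2,\nu^3/r)$, where $r$ bounds the $L^2$ norms of the targets. If the targets are small enough, we also get existence for every $a/\mu$ outside a discrete set, which is empty when $\mathcal O_1=\mathcal O_2$ (Theorem 3.1).

The second goal is to treat large data. Suppose that $\mathcal O_1=\mathcal O_2\supset\Omega\cap\overline\omega$. For all $a$, $\mu$ and $\nu$, we find an open dense set of fields $u_d$ such that an equilibrium exists whenever both targets are close enough to $u_d$ (Theorem 4.1). The main step is to prove that the linearized Navier-Stokes operator is invertible at the optimal state of a generic target. The classical theorem of Foias and Temam [10] does not give this, since it concerns generic forces, whereas our force is selected by optimization.

The third goal is to show that equilibria can fail to exist. If $\mathcal O_1\cap\mathcal O_2\not\subset\overline\omega$ and $a/(\mu\nu^2)$ is small, this happens for a nonempty open set of targets. It follows that the order $\nu^3/r$ is sharp for large $r$ (Theorem 5.1 and Corollary 5.2). The case $\mathcal O_1=\mathcal O_2$, in which the linear problem always has an equilibrium, is included.

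Several ideas come from earlier work.

- Deducing global optimality from an exact increment formula and a small adjoint state is due to Málek and Roubíček [12]. Section 3 adapts this argument.
- With a common target, we have a potential game; see [13] and, for linear PDEs, [16].
- Moving the target towards an optimal state is a classical device for nearest point problems; see for instance [6].
- The three-wave computation in Section 4 was suggested by the anisotropic kinetic alpha effect [11].

For one player, nonlinear tracking problems can have several minimizers [3, 15], but this alone does not rule out equilibria.

The paper is organized as follows.

Section 2 contains the functional setting, the optimality system and some stability properties.

Sections 3 and 4 give the existence results, respectively for small and for large targets.

Section 5 is concerned with non-existence, and Section 6 lists the questions that remain open.

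## 2. Nash equilibria and quasi-equilibria

### 2.1. Notation and scaling

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, with a subscript when the integral is taken over a subset. Functions given on subsets of $\Omega$ are extended by zero. We set $U_i:=L^2(\omega_i)^N$ and $U:=U_1\oplus U_2$, and we identify a control pair with $f=f_1+f_2\in U$.

Let $V$ be the space of solenoidal fields in $H_0^1(\Omega)^N$, with $\|v\|_V:=\|\nabla v\|$, and let $\|\cdot\|_*$ be the norm of $V'$. Let $A:V\to V'$ be the Stokes operator and $\lambda_1$ its first eigenvalue. We set

$$\langle B(u,v),w\rangle=b(u,v,w):=\int_\Omega(u\cdot\nabla)v\cdot w,\qquad B_uw:=B(u,w)+B(w,u),$$

$$M(u):=Au+B(u,u),\qquad L_u:=A+B_u,\qquad S(\psi):=\nabla\psi+(\nabla\psi)^t.$$

Then

$$M(u+w)-M(u)=L_uw+B(w,w)=L_{u+w/2}\,w,\qquad \langle B_uw,\psi\rangle=-\int_\Omega u\cdot S(\psi)w. \tag{2.1}$$

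We will use the following standard facts [20]. One has $b(u,v,v)=0$ and $|b(u,v,w)|\le c_b\|u\|_V\|v\|_V\|w\|_V$. The embedding $V\subset L^4(\Omega)^N$ is compact. Hence $B$ maps weakly convergent sequences to strongly convergent ones, and $L_u$ is a Fredholm operator of index zero. For every $g\in L^2(\Omega)^N$, the equation $M(u)=g$ is solvable, and all its solutions belong to $H^2$ and satisfy

$$\|u\|_V\le\lambda_1^{-1/2}\|g\|. \tag{2.2}$$

If $u\in V\cap H^2$, the solutions to $L_uw=g$ and $L_u^*\psi=g$ also belong to $H^2$, with pressures in $H^1$.

We also need unique continuation results of the Fabre-Lebeau kind [8].

**Lemma 2.1.** Let $G\subset\Omega$ be open and connected and let $u\in V\cap H^2$. Assume that $(w,p)\in H^2_{loc}(G)^N\times H^1_{loc}(G)$ satisfies $\nabla\cdot w=0$ and one of the equations

$$-\Delta w+(u\cdot\nabla)w+(w\cdot\nabla)u+\nabla p=0,\qquad -\Delta w-S(w)u+\nabla p=0.$$

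If $w$ vanishes in a nonempty open subset of $G$, then $w=0$ in $G$.

For the first equation, apply [1, Theorem 1.2] in smooth subdomains. For the second one, see [7]; this is the result used in [9, Lemma 4.6].

Let us now replace $u$ by $\nu u$ and $f$ by $\nu^2f$. Then (1.1) becomes $M(u)=f_1+f_2$ and, up to an additive constant, $J_i/(\mu\nu^4)$ becomes

$$I_i(f_i,u):=\frac12\|f_i\|^2+\frac12\int_\Omega\rho_i|u|^2-\langle d_i,u\rangle,$$

where

$$\rho_i=\kappa1_{\mathcal O_i},\qquad \kappa:=\frac a{\mu\nu^2},\qquad d_i=\frac a{\mu\nu^3}\,u_{id}. \tag{2.3}$$

All proofs use these variables. We allow arbitrary data $\theta=(\rho_1,\rho_2,d_1,d_2)\in L^2(\Omega)^2\times(V')^2$ with $\rho_i\ge0$.

### 2.2. The problem of a single player

Fix a nonempty open set $\omega'\subset\Omega$. Given $(\rho,d,g)\in L^2(\Omega)\times V'\times L^2(\Omega)^N$ with $\rho\ge0$, consider the problem

$$\begin{cases}\text{Minimize } I(f,u):=\frac12\|f\|^2+\frac12\int_\Omega\rho|u|^2-\langle d,u\rangle\\ \text{Subject to } (f,u)\in L^2(\omega')^N\times V,\quad M(u)=f+g.\end{cases} \tag{2.4}$$

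By (2.2), admissible pairs with bounded cost are bounded, uniformly for bounded data. In particular, the direct method provides a minimizer.

**Lemma 2.2.** Let $(f,u)$ be admissible for (2.4).

1. There exists $C$ such that $\|\psi\|_V\le C(\|L_v^*\psi\|_*+\|\psi\|_{\omega'})$ for all $\psi\in V$ and all $v$ near $u$ in $V$.
2. The mapping $(h,w)\mapsto L_uw-h$ sends $L^2(\omega')^N\times V$ onto $V'$. For $(f',u')$ near $(f,u)$ and $g'$ near $g$ in $V'$, there exists $(f'',u'')$ with
$$M(u'')=f''+g',\qquad \|f''-f'\|+\|u''-u'\|_V\le C\|M(u')-f'-g'\|_*.$$
3. If $(f,u)$ is a minimizer, there exists a unique $\psi\in V$ such that
$$L_u^*\psi=\rho u-d,\qquad f=-\psi1_{\omega'}. \tag{2.5}$$

*Proof.* The operator $\psi\mapsto(-\psi|_{\omega'},L_u^*\psi)$ is injective by Lemma 2.1 and is a compact perturbation of $\psi\mapsto(0,A\psi)$. Hence it is bounded below. This property survives small perturbations, which gives part 1.

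By duality, the mapping in part 2 is onto. The estimate is then the Lyusternik-Graves Theorem [4]: if a $C^1$ mapping $H$ between Banach spaces has a surjective derivative at $x_0$, then $\operatorname{dist}(x,H^{-1}(y))\le C\|H(x)-y\|$ for $(x,y)$ near $(x_0,H(x_0))$.

Part 3 follows from the Lagrange multiplier rule and part 1. It is essentially [9, Theorem 4.4]. $\square$

We call $(f,u,\psi)$ *critical* if $(f,u)$ is admissible and (2.5) holds. In that case, for any admissible $(f+h,u+w)$, we have $\langle\rho u-d,w\rangle=(h,\psi)-b(w,w,\psi)$ by (2.1). This yields the increment formula

$$I(f+h,u+w)-I(f,u)=Q(h,w):=\frac12\|h\|^2+\frac12\int_\Omega\rho|w|^2-b(w,w,\psi). \tag{2.6}$$

Set $T:=\{(h,w)\in L^2(\omega')^N\times V: L_uw=h\}$. We call a minimizer *strict* if it is the only minimizer and $Q>0$ on $T\setminus\{0\}$.

**Lemma 2.3.** Let $(f,u)$ be a strict minimizer, with multiplier $\psi$. Then $Q$ is coercive on $T$. Suppose also that $(\rho^n,d^n,g^n)\to(\rho,d,g)$ and that $(f^n,u^n,\psi^n)$ are critical for these data and converge strongly to $(f,u,\psi)$. Then $(f^n,u^n)$ is a strict minimizer for all large $n$.

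*Proof.* Let $Q^n$ be the corresponding quadratic forms. We claim that no sequence $(h^n,w^n)$ of norm one can satisfy

$$L_{v^n}w^n=h^n,\qquad v^n\to u\ \text{ in }V,\qquad \limsup Q^n(h^n,w^n)\le0. \tag{2.7}$$

Indeed, any weak limit $(h,w)$ lies in $T$ and satisfies $Q(h,w)\le0$, so it is zero. Then $b(w^n,w^n,\psi^n)\to0$, whence $h^n\to0$ and $Aw^n=h^n-B_{v^n}w^n\to0$ strongly. This is a contradiction.

The claim also applies to subsequences and to constant data. It gives the coercivity of $Q$ on $T$ and the positivity of $Q^n$ on its tangent space for large $n$.

Now assume that, for infinitely many $n$, there is an admissible increment $(h^n,w^n)\ne0$ with $Q^n(h^n,w^n)\le0$. The pairs $(f^n+h^n,u^n+w^n)$ are bounded and their weak limits are minimizers of (2.4). Therefore $(h^n,w^n)\rightharpoonup0$ and, as above, the convergence is strong. After normalization, we obtain (2.7) with $v^n=u^n+w^n/2$, which is impossible. $\square$

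### 2.3. The optimality system

At an equilibrium, $(f_i,u)$ solves (2.4) with $\omega'=\omega_i$ and data $(\rho_i,d_i,f_j)$, $j\ne i$. Hence $f_i=-\psi_i1_{\omega_i}$, where $X=(u,\psi_1,\psi_2)\in V^3$ is a zero of

$$F(\theta,X):=\big(M(u)+\psi_11_{\omega_1}+\psi_21_{\omega_2},\ \ L_u^*\psi_1-\rho_1u+d_1,\ \ L_u^*\psi_2-\rho_2u+d_2\big).$$

The zeros of $F(\theta,\cdot)$ are the quasi-equilibria; up to scaling, the adjoint equations are those in [9, (4.11a)]. We say that a zero $X$ is an equilibrium if $(f_i,u)$ is a minimizer for both players.

The derivative $\partial_XF$ is a compact perturbation of an isomorphism. Its kernel consists of the $(w,\eta_1,\eta_2)$ such that, with $h_i:=-\eta_i1_{\omega_i}$,

$$L_uw=h_1+h_2,\qquad \langle L_uv,\eta_i\rangle=\int_\Omega\rho_i\,w\cdot v-\langle B_wv,\psi_i\rangle\quad\forall v\in V. \tag{2.8}$$

If this kernel is trivial, we call $X$ *nondegenerate*. The Implicit Function Theorem then gives, for nearby data, a locally unique zero that depends continuously on $\theta$.

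Finally, set

$$\gamma(\theta):=\max_i\ \sup\Big\{\int_\Omega\rho_i|v|^2:\ v\in V,\ \lambda_1\|v\|_V^2\le1\Big\}.$$

This function is continuous, and $\gamma\le\kappa/\lambda_1^2$ for the data (2.3).

**Lemma 2.4.** Assume that $\gamma(\theta)<1$.

1. Every equilibrium for $\theta$ satisfies $(1-\gamma(\theta))\|f\|\le4\lambda_1^{-1/2}(\|d_1\|_*+\|d_2\|_*)$.
2. If $\theta^n\to\theta$ and $X^n$ is an equilibrium for $\theta^n$, then a subsequence converges in $V^3$ to an equilibrium for $\theta$.

*Proof.* **1.** Player $i$ may choose the zero control and a solution $u^0$ to $M(u^0)=f_j$. Thus, by (2.2),

$$\tfrac12\|f_i\|^2\le\langle d_i,u-u^0\rangle+\tfrac12\int_\Omega\rho_i|u^0|^2\le2\lambda_1^{-1/2}\|d_i\|_*\|f\|+\tfrac\gamma2\|f_j\|^2 .$$

It suffices to add the two inequalities.

**2.** By part 1, we may assume that $f^n\rightharpoonup f$ in $U$ and $u^n\rightharpoonup u$ in $V$. Then $f_j^n\to f_j$ in $V'$, and the state equation gives $u^n\to u$ strongly.

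By Lemma 2.2(2), every pair admissible for player $i$ against $f_j$ is a strong limit of pairs admissible against $f_j^n$. Passing to the limit in the Nash inequalities, we see that $(f_1,f_2,u)$ is an equilibrium.

The $\psi_i^n$ are bounded by Lemma 2.2(1). A subsequence converges weakly and hence, by the adjoint equations, strongly. $\square$

## 3. The case of small targets

Here, the size of the targets is measured by

$$\tau:=\frac a{\mu\nu^3}\big(\|u_{1d}\|_*+\|u_{2d}\|_*\big).$$

For fixed targets and viscosity, both $\kappa$ and $\tau$ tend to zero with $a/\mu$. Therefore, the second part of the next result strengthens [9, Theorem 4.3].

**Theorem 3.1.** There exists a set $\Sigma\subset(\lambda_1^2/2,+\infty)$ with no finite accumulation point, depending only on $\Omega$, the $\omega_i$ and the $\mathcal O_i$, such that the following holds.

1. For every compact set $K\subset[0,+\infty)\setminus\Sigma$, there exists $\delta>0$ such that (1.1)–(1.2) has a Nash equilibrium whenever $\kappa\in K$ and $\tau\le\delta$.
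2. There exists $\delta_0=\delta_0(\Omega)>0$ such that, if $\kappa\le\lambda_1^2/2$ and $\tau\le\delta_0$, there is exactly one Nash equilibrium.
3. If $\mathcal O_1=\mathcal O_2$, then $\Sigma=\emptyset$.

*Proof.* We write $F(\theta,X)=\Lambda_\kappa X+\mathcal B(X,X)+(0,d_1,d_2)$, where $\mathcal B$ is a bounded bilinear mapping that depends only on $\Omega$, and

$$\Lambda_\kappa(w,\eta_1,\eta_2):=\big(Aw+\eta_11_{\omega_1}+\eta_21_{\omega_2},\ A\eta_1-\kappa w1_{\mathcal O_1},\ A\eta_2-\kappa w1_{\mathcal O_2}\big).$$

Let $\Sigma$ be the set of $\kappa>0$ such that $-1/\kappa$ is an eigenvalue of the compact operator $\sum_iA^{-1}1_{\omega_i}A^{-1}1_{\mathcal O_i}$. It has no finite accumulation point, and $\Lambda_\kappa$ is invertible for $\kappa\in[0,+\infty)\setminus\Sigma$. Moreover,

$$\|\eta_11_{\omega_1}+\eta_21_{\omega_2}\|_*\le\sqrt2\,\lambda_1^{-1}\max_i\|\eta_i\|_V,\qquad \|\kappa w1_{\mathcal O_i}\|_*\le\kappa\lambda_1^{-1}\|w\|_V .$$

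If $\kappa\le\lambda_1^2/2$, the product of these two constants is at most $1/\sqrt2$. In that case, $\kappa\notin\Sigma$ and $\|\Lambda_\kappa^{-1}\|\le C(\Omega)$.

**1.** Let $C_K$ bound $\|\Lambda_\kappa^{-1}\|$ on $K$. For small $\tau$, the mapping

$$X\mapsto-\Lambda_\kappa^{-1}\big(\mathcal B(X,X)+(0,d_1,d_2)\big)$$

is a contraction of a ball centered at $0$, whose radius $r_K$ depends only on $C_K$ and $\Omega$. Thus $F(\theta,\cdot)$ has exactly one zero $X$ in this ball, and $\|X\|\le2C_K\tau$.

Take $\tau$ so small that $c_b\|u\|_V\le1/2$ and $c_b\|\psi_i\|_V\le\lambda_1/16$. Let $(h,w)$ be an admissible increment for player $i$, of any size. Testing its equation with $w$, we get

$$\|w\|_V^2+b(w,u,w)=(h,w),$$

whence $\|w\|_V\le2\lambda_1^{-1/2}\|h\|$. By (2.6), the cost increases by at least $\|h\|^2/4$. Hence $X$ is an equilibrium.

**2.** Take $K=[0,\lambda_1^2/2]$, so that all constants depend only on $\Omega$. By Lemma 2.4(1) and (2.2), every equilibrium satisfies $\|u\|_V\le C\tau$. For small $\tau$, this gives $\|(L_u^*)^{-1}\|\le2$ and then $\|\psi_i\|_V\le C\tau$. Consequently, every equilibrium lies in the ball of radius $r_K$, where the zero of $F(\theta,\cdot)$ is unique.

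**3.** If $\mathcal O_1=\mathcal O_2$, an element of $\ker\Lambda_\kappa$ satisfies $\eta_1=\eta_2=:\eta$ and

$$\kappa\|w\|_{\mathcal O_1}^2=\langle Aw,\eta\rangle=-\|\eta\|_\omega^2.$$

Thus $\eta=0$ in $\omega$, so $w=0$ and then $\eta=0$. $\square$

## 4. The case of large and nearly common targets

### 4.1. Existence of Nash equilibria

In this section, $a$, $\mu$, $\nu$ and the size of the targets are unrestricted. No uniqueness is assumed for (1.1).

**Theorem 4.1.** Let $\mathcal O$ be an open set with $\Omega\cap\overline\omega\subset\mathcal O\subset\Omega$, for instance $\mathcal O=\Omega$. For any $a,\mu,\nu>0$, there exists an open dense set $\mathcal G\subset L^2(\mathcal O)^N$ with the following property. For each $u_d\in\mathcal G$, there exists $\delta>0$ such that (1.1)–(1.2) has a Nash equilibrium whenever

$$|\mathcal O_i\,\triangle\,\mathcal O|+\|u_{id}-u_d\|_*\le\delta,\qquad i=1,2.$$

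We will first minimize a joint cost and then perturb the data. For this to work, $L_u$ must be invertible at the minimizer. Indeed, when $\mathcal O_1=\mathcal O_2$, the two adjoint equations force $u_{1d}-u_{2d}$ to be orthogonal to $\ker L_u$.

### 4.2. A technical result

The following lemma shows that a kernel cannot keep its dimension under all perturbations supported in a given ball.

**Lemma 4.2.** Let $u\in V\cap H^2$ be smooth in a ball $\omega'\subset\Omega$ and assume that $m:=\dim\ker L_u\ge1$. There exists a real analytic function $\Phi$, defined near $0$ in $V$, such that:

1. For small $v$, one has $\dim\ker L_{u+v}\le m$, and $\Phi(v)=0$ if equality holds.
2. For some solenoidal $w\in C_c^\infty(\omega')^N$, the function $s\mapsto\Phi(sw)$ is not identically zero near $0$.

*Proof.* Write $L=L_u$. Let $P$ and $P'$ be the $L^2$-orthogonal projectors onto $\ker L$ and $\ker L^*$. The elements of both kernels are smooth in $\omega'$.

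We have $V'=\operatorname{ran}L\oplus\ker L^*$. Let $R:V'\to V$ vanish on $\ker L^*$ and coincide on $\operatorname{ran}L$ with the inverse of $L|_{V\cap\ker P}$. Then

$$RL=Id-P,\qquad R^*L^*=Id-P'.$$

Fix nonzero $k\in\ker L$ and $k^*\in\ker L^*$, and set

$$\Phi(v):=\langle B_v(Id+RB_v)^{-1}k,\,k^*\rangle .$$

**1.** If $(L+B_v)z=0$, then $z=(Id+RB_v)^{-1}Pz$. So $P$ is injective on $\ker L_{u+v}$. If this kernel has dimension $m$, it contains $z=(Id+RB_v)^{-1}k$, and then $\Phi(v)=-\langle Lz,k^*\rangle=0$.

**2.** Write $S=S(k^*)$. By (2.1), the coefficient of $s^3$ in $\Phi(sw)$ is

$$\Gamma(w):=\langle B_wRB_wRB_wk,k^*\rangle=\int_\Omega w\cdot S(\zeta)v,\qquad v:=RB_wk,\quad\zeta:=R^*(Sw).$$

Assume that $\Gamma(w)=0$ for all solenoidal $w\in C_c^\infty(\omega')^N$. We will reach a contradiction in three steps.

*(a) The action of $R$ on waves.* Let $\xi\ne0$, $e_n:=e^{in\xi\cdot x}$ and $c\in C_c^\infty(\omega';\mathbb C^N)$. Let $\Pi_\xi$ be the orthogonal projector onto the hyperplane normal to $\xi$. We claim that

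$$R(ce_n)=\frac{\Pi_\xi c}{n^2|\xi|^2}\,e_n+r_n,\qquad n\|r_n\|+\|\nabla r_n\|=O(n^{-2}), \tag{4.1}$$

and that the same holds for $R^*$.

The field $z_n$ with components $(in|\xi|^2)^{-1}\sum_l\partial_l[(c_j\xi_l-c_l\xi_j)e_n]$ is solenoidal and has the form $(\Pi_\xi c+n^{-1}c')e_n$. Also, $(c-\Pi_\xi c)e_n$ is a gradient up to a term $n^{-1}c''e_n$. Hence

$$L\big(n^{-2}|\xi|^{-2}z_n\big)=ce_n+\sum_{j=1}^3n^{-j}c^{(j)}e_n\quad\text{in }V',$$

where all the amplitudes are smooth, compactly supported in $\omega'$ and independent of $n$. Applying $R$, we get

$$R(ce_n)=n^{-2}|\xi|^{-2}(z_n-Pz_n)-\sum_{j=1}^3n^{-j}R(c^{(j)}e_n).$$

Integration by parts shows that $Pz_n$ decays faster than any power of $1/n$. We apply the same identity twice more to the terms of the sum, after which the remainder is $O(n^{-3})$ in $V$. This proves (4.1). The argument for $R^*$ is identical.

*(b) Interaction of three waves.* Fix any orthonormal coordinates. Take pairwise independent vectors $\xi_1,\xi_2,\xi_3$ in the $(x_1,x_2)$-plane with $\xi_1+\xi_2+\xi_3=0$; indices are understood modulo 3. Let $t_j$ be $\xi_j$ rotated by $\pi/2$ in this plane, and let $\vartheta_j:=n\xi_j\cdot x$.

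Write $\nabla^\perp=(-\partial_2,\partial_1)$, with a zero third component if $N=3$. For $\chi\in C_c^\infty(\omega')$, we use the solenoidal fields

$$w_n:=\frac1n\nabla^\perp\Big(\chi\sum_j\sin\vartheta_j\Big)=\chi\sum_jt_j\cos\vartheta_j+O(1/n)\quad\text{in }L^\infty .$$

Set $\alpha_j:=k\cdot\xi_j/|\xi_j|^2$ and $\sigma_j:=t_j\cdot St_j/|\xi_j|^4$. The leading part of $B_{w_n}k$ is $(k\cdot\nabla)w_n$. Thus, by (4.1), the corresponding $v_n$ and $\zeta_n$ satisfy

$$nv_n=-\chi\sum_j\alpha_jt_j\sin\vartheta_j+O(1/n),$$

$$nS(\zeta_n)=-\chi\sum_j\sigma_j(t_j\otimes\xi_j+\xi_j\otimes t_j)\sin\vartheta_j+O(1/n)$$

in $L^2$. If $N=3$, the second formula refers to the upper left $2\times2$ block, which is the only one that contributes to the limit below.

A product $\cos\vartheta_j\sin\vartheta_{j'}\sin\vartheta_{j''}$ converges weakly to $-1/4$ if the three indices are distinct, and to $0$ otherwise. Furthermore,

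$$t_{j+1}\cdot(t_j\otimes\xi_j+\xi_j\otimes t_j)t_{j+2}=\det(\xi_1,\xi_2)\big(|\xi_{j+2}|^2-|\xi_{j+1}|^2\big).$$

Consequently,

$$n^2\Gamma(w_n)\to-\frac{\det(\xi_1,\xi_2)}4\int_{\omega'}\chi^3E,\qquad E:=\sum_j\big(|\xi_{j+2}|^2-|\xi_{j+1}|^2\big)(\alpha_{j+1}+\alpha_{j+2})\,\sigma_j .$$

Since $\chi$ is arbitrary, $E=0$ in $\omega'$.

*(c) Conclusion.* For $\xi_1=(1,s)$, $\xi_2=(1,-s)$ and $\xi_3=(-2,0)$, one computes

$$E=-\frac{2s(3-s^2)}{(1+s^2)^3}\Big[(1-s^2)k_1S_{12}+k_2(s^2S_{11}+S_{22})\Big].$$

Taking $s=1$ and $s=2$, we find that, in every orthonormal frame,

$$k_1S_{12}+k_2S_{22}=0,\qquad k_2S_{11}=k_1S_{12}.$$

Consider a point where $k\ne0$. The first identity, applied to all planes containing $k$, gives $Sk=0$. The second one, with the $x_2$-axis along $k$, gives $e\cdot Se=0$ for all $e\perp k$. Since $S$ is symmetric, $S=0$ at this point.

By Lemma 2.1, $k$ is not identically zero in $\omega'$. Hence $S(k^*)=0$ in a ball, where $k^*$ coincides with a rigid motion $z$. Since $\Delta z=0$ and $S(z)=0$, the field $k^*-z$ solves the second equation of Lemma 2.1 in $\Omega$. So $k^*=z$ in $\Omega$, and the boundary condition gives $k^*=0$. This is a contradiction. $\square$

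### 4.3. Proof of Theorem 4.1

For $y\in Y:=L^2(\mathcal O)^N$, which stands for $u_d/\nu$, consider the joint problem

$$\text{Minimize }\ \frac12\|f\|^2+\frac\kappa2\|u-y\|_{\mathcal O}^2\quad\text{on }\ \mathcal F:=\{(f,u)\in U\times V: M(u)=f\}. \tag{4.2}$$

Up to a constant, this is (2.4) with $\omega'=\omega$. Let $Y_0$ be the set of $y$ for which it has a strict minimizer.

Every component of $\Omega\setminus\overline\omega$ has a boundary point in $\Omega\cap\overline\omega$ and therefore meets $\mathcal O$. Thus Lemma 2.1 gives

$$v\in V\cap H^2,\quad h\in U,\quad L_vw=h,\quad w=0\ \text{in }\mathcal O\quad\Longrightarrow\quad w=0. \tag{4.3}$$

**Step 1: $Y_0$ is dense.** Let $y_0\in Y$ and $s\in(0,1)$. Let $(f,u)$ solve (4.2) with $y_0$ and $(1-s)\kappa$ in place of $y$ and $\kappa$, and set

$$y:=(1-s)y_0+su|_{\mathcal O}.$$

Comparison with $(0,0)$ gives $\|f\|^2\le\kappa\|y_0\|^2$, so $y\to y_0$ as $s\to0$. Up to a constant independent of $u'$,

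$$\|u'-y\|_{\mathcal O}^2=(1-s)\|u'-y_0\|_{\mathcal O}^2+s\|u'-u\|_{\mathcal O}^2 .$$

Hence $(f,u)$ also solves (4.2), and

$$Q(h,w)\ge\frac{s\kappa}2\|w\|_{\mathcal O}^2$$

for all admissible increments.

By Lemma 2.2(2), every element of $T$ is a limit of multiples of admissible increments, so this inequality also holds on $T$. In either case, $Q(h,w)=0$ implies $w=0$ by (2.1) and (4.3), and then $h=0$. Therefore $y\in Y_0$.

**Step 2: $Y_0$ is open and the minimizer depends smoothly on $y$.** Let $y\in Y_0$. The optimality system for (4.2) is

$$M(u)+\psi1_\omega=0,\qquad L_u^*\psi=\kappa(u-y)1_{\mathcal O}.$$

Its linearization, for a variation $\dot y$ of the target, reads

$$L_uw=h:=-\eta1_\omega,\qquad \langle L_uv,\eta\rangle=\kappa(w-\dot y,v)_{\mathcal O}-\langle B_wv,\psi\rangle\quad\forall v\in V. \tag{4.4}$$

Denoting also by $Q$ the associated symmetric bilinear form, we deduce that

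$$2Q\big((h,w),(h',w')\big)=\kappa(\dot y,w')_{\mathcal O}\qquad\forall(h',w')\in T. \tag{4.5}$$

If $\dot y=0$, then $(h,w)=0$, and $\eta=0$ by Lemma 2.2(1). The linearized operator has index zero, so it is invertible.

The Implicit Function Theorem gives critical triples that depend smoothly on the target near $y$. By Lemma 2.3, they are strict minimizers. We denote the minimizer by $(f(y),u(y))$.

**Step 3: the set $Y_1:=\{y\in Y_0: L_{u(y)}\text{ is invertible}\}$ is open and dense.** It is open by Step 2. Suppose that it is not dense. Then $L_{u(y)}$ is singular on a nonempty open subset of $Y_0$.

Near a point of this subset where the kernel has minimal dimension $m\ge1$, that dimension is constant, by upper semicontinuity. Choose a smooth $y$ in such a neighborhood, and write $(f,u)=(f(y),u(y))$. Since $\omega\subset\mathcal O$, interior regularity for the optimality system shows that $u$ is smooth in $\omega$. Applying Lemma 4.2 in a ball $\omega'\subset\omega$, we get

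$$\Phi(u(y')-u)=0\quad\text{for all }y'\text{ near }y.$$

By Lemma 2.2(2), $\mathcal F$ is an analytic manifold near $(f,u)$, with tangent space $T$. Set $Z:=\{z\in U:(z,v)=0\ \ \forall v\in V\}$ and consider the mapping

$$H(y',z):=(f(y')+z,\,u(y'))\in\mathcal F.$$

We claim that $H'(y,0)$ has dense range in $T$. By Lemma 2.3, $Q$ is an equivalent inner product on $T$. Let $(h',w')\in T$ be $Q$-orthogonal to the range. By (4.5), $w'=0$ in $\mathcal O$, so $w'=0$ by (4.3). Then $h'$ belongs to $Z$ and is orthogonal to $Z$, whence $h'=0$. This proves the claim.

The analytic function $(f',u')\mapsto\Phi(u'-u)$ on $\mathcal F$ vanishes on the image of $H$. Expand it in an analytic chart centered at $(f,u)$. Its first nonzero homogeneous term, if there were one, would vanish on the range of $H'(y,0)$ and hence on $T$. So this function vanishes identically near $(f,u)$.

Now, for any solenoidal $w\in C_c^\infty(\omega')^N$, the pair

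$$\big(f+s(-\Delta w+(u\cdot\nabla)w+(w\cdot\nabla)u)+s^2(w\cdot\nabla)w,\ \ u+sw\big)$$

belongs to $\mathcal F$. Hence $\Phi(sw)=0$ for small $s$, which contradicts Lemma 4.2(2).

**Step 4: perturbation of the game.** Let $y\in Y_1$ and let $\theta$ be given by $\rho_1=\rho_2=\kappa1_{\mathcal O}$ and $d_1=d_2=\kappa y$. When one control is fixed, the cost of the other player differs from the cost in (4.2) by a constant. So $(f_i,u)$ is a strict minimizer for each player, and $X=(u,\psi,\psi)$ is an equilibrium.

This equilibrium is nondegenerate. Indeed, (2.8) gives $L_u^*(\eta_1-\eta_2)=0$, so that $\eta_1=\eta_2$. Then (2.8) reduces to (4.4) with $\dot y=0$, which has only the trivial solution.

For all data near $\theta$, there is therefore a quasi-equilibrium near $X$. By Lemma 2.3, applied to each player, it is an equilibrium if the data are close enough to $\theta$. Since $\|1_{\mathcal O_i}-1_{\mathcal O}\|^2=|\mathcal O_i\triangle\mathcal O|$, the theorem holds with $\mathcal G=\nu Y_1$. $\square$

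## 5. The case of opposite targets

### 5.1. Non-existence of Nash equilibria

We now show that a restriction on the targets is necessary.

**Theorem 5.1.** Let $D$ be an open ball with $\overline D\subset\Omega\setminus\overline\omega$. There exist $\delta>0$ and solenoidal fields $g_1,g_2\in C_c^\infty(D)^N$, with $g_2$ a negative multiple of $g_1$, that depend only on $\Omega$, the $\omega_i$ and $D$ and have the following property. If

$$\frac a{\mu\nu^2}|\mathcal O_i|^{1/2}+\Big\|\frac a{\mu\nu^3}u_{id}-g_i\Big\|_*\le\delta,\qquad i=1,2, \tag{5.1}$$

then (1.1)–(1.2) has a Nash quasi-equilibrium but no Nash equilibrium.

To compare this with Theorem 3.1, fix the domains and $\nu$. Let $\beta(r)$ be the supremum of the numbers $\beta$ such that a Nash equilibrium exists whenever $a/\mu\le\beta$ and $\|u_{1d}\|,\|u_{2d}\|\le r$.

**Corollary 5.2.**

1. One always has $\beta(r)\ge c(\Omega)\min(\nu^2,\nu^3/r)$. If $\mathcal O_1\cap\mathcal O_2\not\subset\overline\omega$, there exist $c,C>0$, depending only on the domains, such that
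$$c\,\frac{\nu^3}r\le\beta(r)\le C\,\frac{\nu^3}r\qquad\text{for all }r\ge C\nu .$$
2. If $\omega$ is not dense in $\Omega$, then for any $a,\mu,\nu>0$ there exist observation domains and targets with no Nash equilibrium. The $\mathcal O_i$ can be chosen equal, and they can also be chosen disjoint.

To prove the theorem, we consider a limit game in which the fluid at rest is always a quasi-equilibrium. We increase the first target until rest ceases to be optimal for the first player. At that threshold, rest turns out to be nondegenerate and to be the only equilibrium, so no other equilibrium can replace it.

### 5.2. Some technical results

For a solenoidal $\varphi\in C_c^\infty(D)^N$, set

$$q(v):=\int_D(v\cdot\nabla)\varphi\cdot v.$$

This quadratic form is continuous on $L^2(D)^N$ and equals $-b(v,v,\varphi)$ for solenoidal $v\in H^1$. Since $\varphi=0$ in $\omega$, testing the state equation with $\varphi$ gives

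$$\langle A\varphi,u\rangle=q(u)\qquad\text{whenever }M(u)=f\in U. \tag{5.2}$$

**Lemma 5.3.** The field $\varphi$ can be chosen so that

$$\sup\Big\{\frac{2q(u)}{\|f_1\|^2}:\ f_1\in U_1\setminus\{0\},\ M(u)=f_1\Big\}=1. \tag{5.3}$$

For this choice, $2q(A^{-1}h)\le\|h\|^2$ for all $h\in U_1$.

*Proof.* The field $v=(x_2^2,1)$, with a zero third component if $N=3$, solves the homogeneous Stokes equations with pressure $2x_1$. Since $(v\cdot\nabla)v=(2x_2,0)$ is not a gradient in $D$, we can choose $\varphi$ with $q(v)>0$.

We claim that $v|_D$ lies in the closure of $A^{-1}U_1$ in $L^2(D)^N$. Let $g\in L^2(D)^N$ be orthogonal to this space. Then $\eta:=A^{-1}g$ vanishes in $\omega_1$ and hence, by Lemma 2.1, in the connected set $\Omega\setminus\overline D$. Its pressure $\pi$ can be taken equal to zero there. Therefore

$$(g,v)=(-\Delta\eta+\nabla\pi,v)=-(\eta,\nabla(2x_1))=0,$$

which proves the claim. In particular, $q(A^{-1}h)>0$ for some $h\in U_1$.

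By (2.2), for any $h\in U_1$, the solutions to $M(u)=sh$ satisfy $u=sA^{-1}h+O(s^2)$. So the supremum in (5.3) is at least $2q(A^{-1}h)/\|h\|^2$ for every $h\ne0$, and it is positive. It is finite by (2.2). It remains to multiply $\varphi$ by a positive constant. $\square$

Fix this $\varphi$ and choose $\varepsilon>0$ such that

$$4\varepsilon|q(v)|\le\lambda_1\|v\|_V^2\qquad\forall v\in V. \tag{5.4}$$

For $t\ge1$, consider the data $\theta_t:=(0,0,tA\varphi,-\varepsilon A\varphi)$. By (5.2), the costs are

$$I_1=\tfrac12\|f_1\|^2-tq(u),\qquad I_2=\tfrac12\|f_2\|^2+\varepsilon q(u).$$

The triple $X_t:=(0,-t\varphi,\varepsilon\varphi)$ is a quasi-equilibrium for $\theta_t$, with zero controls. By (5.3), it is not an equilibrium if $t>1$.

**Lemma 5.4.** The quasi-equilibrium $X_1$ is nondegenerate.

*Proof.* In this case, (2.8) gives $\eta_2=-\varepsilon\eta_1$ and

$$w=w_1+w_2,\quad w_i:=A^{-1}h_i,\qquad \langle Av,\eta_1\rangle=\langle B_wv,\varphi\rangle\quad\forall v\in V,$$

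where $h_1=-\eta_11_{\omega_1}$ and $h_2=\varepsilon\eta_11_{\omega_2}$. Taking $v=w_2-w_1$ and using Lemma 5.3 and (5.4), we find that

$$\|h_1\|^2+\frac1\varepsilon\|h_2\|^2=2q(w_1)-2q(w_2)\le\|h_1\|^2+\frac1{2\varepsilon}\|h_2\|^2 .$$

Thus $h_2=0$, that is, $\eta_1=0$ in $\omega_2$. Since $\eta_1$ solves the homogeneous Stokes equations in $\Omega\setminus\overline D$, it vanishes there. Consequently, $h_1=0$, $w=0$ and $\eta_1=\eta_2=0$. $\square$

**Lemma 5.5.** Every equilibrium for $\theta_1$ coincides with $X_1$.

*Proof.* Let $(f_1,f_2,u)$ be an equilibrium and let $u_i$ be any solution to $M(u_i)=f_i$. Each player may switch to the zero control, so

$$\tfrac12\|f_1\|^2-q(u)\le-q(u_2),\qquad \tfrac1{2\varepsilon}\|f_2\|^2+q(u)\le q(u_1).$$

Adding these inequalities, we get

$$\Big[\tfrac12\|f_1\|^2-q(u_1)\Big]+\Big[\tfrac1{2\varepsilon}\|f_2\|^2+q(u_2)\Big]\le0 .$$

The first bracket is nonnegative by (5.3). The second one is at least $\|f_2\|^2/(4\varepsilon)$, by (2.2) and (5.4). Hence $f_2=0$ and

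$$q(v)=\tfrac12\|f_1\|^2\qquad\text{for all }v\in\mathcal S:=\{v\in V:M(v)=f_1\}.$$

The set $\mathcal S$ is compact in $V$ and contains $u$.

Assume that $f_1\ne0$. We will construct a profitable deviation for the second player. The states in $\mathcal S$ may be singular, so we cannot simply differentiate the state with respect to the control.

For each $v\in\mathcal S$, the pair $(f_1,v)$ minimizes $I_1$ against $f_2=0$, the minimum being zero. Let $\psi(v)$ be its multiplier:

$$L_v^*\psi(v)=-A\varphi,\qquad \psi(v)=-f_1\ \text{ in }\omega_1 .$$

By Lemma 2.2(1), $\psi(v)$ depends continuously on $v\in\mathcal S$. Moreover, $\psi(v)1_{\omega_2}\ne0$. Otherwise, Lemma 2.1 would give $\psi(v)=0$ in $\Omega\setminus\overline D$, and so $f_1=0$.

By Dugundji's Theorem [5], a continuous mapping from a closed subset of a metric space into a normed space has a continuous extension with values in the convex hull of its range. Thus $v\mapsto\psi(v)1_{\omega_2}$ extends to a bounded continuous mapping $G:V\to U_2$.

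For $s>0$, the mapping $v\mapsto A^{-1}(f_1+sG(v)-B(v,v))$ is continuous and compact. The energy estimate and the Leray-Schauder Principle provide $u_s$ such that

$$M(u_s)=f_1+h_s,\qquad h_s:=sG(u_s)\in U_2 .$$

Along a sequence $s\to0$, we have $u_s\to v\in\mathcal S$ strongly in $V$. Writing $\psi=\psi(v)$, we then have $h_s=s\psi1_{\omega_2}+o(s)$.

By Lemma 2.2(2), there exists $(k_s,w_s)\in U_1\times V$, of size $O(s)$, such that $M(u_s+w_s)=f_1+k_s$. It follows that $L_vw_s=k_s-h_s+o(s)$ and

$$\langle A\varphi,w_s\rangle=-\langle L_vw_s,\psi\rangle=(f_1,k_s)+s\|\psi\|_{\omega_2}^2+o(s).$$

From (5.2) and (5.3), we deduce that

$$0\le\tfrac12\|f_1+k_s\|^2-\langle A\varphi,u_s+w_s\rangle=q(u)-q(u_s)-s\|\psi\|_{\omega_2}^2+o(s).$$

Therefore, for small $s$ in the sequence,

$$I_2(h_s,u_s)\le I_2(0,u)-\varepsilon s\|\psi\|_{\omega_2}^2+o(s)<I_2(0,u).$$

This contradicts the optimality of the second player. Hence $f_1=0$ and $u=0$, and the multipliers are those of $X_1$. $\square$

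### 5.3. Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* We first show that there is no equilibrium for $\theta_t$ if $t>1$ is close enough to $1$. Otherwise, there would be equilibria $X^n$ for $\theta_{t_n}$, with $t_n>1$ and $t_n\to1$. Since $\gamma(\theta_1)=0$, Lemmas 2.4 and 5.5 show that a subsequence converges to $X_1$. By Lemma 5.4 and local uniqueness, $X^n=X_{t_n}$ for large $n$ in this subsequence. But $X_{t_n}$ is not an equilibrium.

Fix such a $t$, so close to $1$ that $X_t$ is nondegenerate. By Lemma 2.4(2), there is no equilibrium for any $\theta$ in a neighborhood of $\theta_t$. By the Implicit Function Theorem, there is a quasi-equilibrium for every $\theta$ in a smaller neighborhood. In view of (2.3), the theorem holds with $g_1=-t\Delta\varphi$ and $g_2=\varepsilon\Delta\varphi$. $\square$

*Proof of Corollary 5.2.* **1.** The lower bound follows from Theorem 3.1(2), since $\tau\le2\lambda_1^{-1/2}ar/(\mu\nu^3)$.

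For the upper bound, take $\overline D\subset(\mathcal O_1\cap\mathcal O_2)\setminus\overline\omega$ and set

$$C_0:=\max_i\|g_i\|,\qquad u_{id}:=\frac r{C_0}\,g_i,\qquad \frac a\mu:=\frac{C_0\nu^3}r .$$

Then $\|u_{id}\|\le r$, and (5.1) holds as soon as $C_0\nu|\Omega|^{1/2}\le\delta r$.

**2.** Take any ball $D$ as in Theorem 5.1, and choose $s\in(0,1/2)$ with $\kappa(s|D|)^{1/2}<\delta$. Consider the open sets

$$\mathcal O_1^n:=\{x\in D: nx_1\in(0,s)+\mathbb Z\},\qquad \mathcal O_2^n:=\{x\in D: nx_1\in(\tfrac12,\tfrac12+s)+\mathbb Z\},$$

or, alternatively, $\mathcal O_2^n:=\mathcal O_1^n$. We have $|\mathcal O_i^n|\to s|D|$. Also, $s^{-1}g_i1_{\mathcal O_i^n}\to g_i$ weakly in $L^2$ and hence strongly in $V'$. For large $n$, (5.1) is therefore satisfied with $\mathcal O_i=\mathcal O_i^n$ and $u_{id}=\frac{\mu\nu^3}{as}\,g_i|_{\mathcal O_i^n}$. $\square$

## 6. Conclusions and open questions

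The existence of Nash equilibria for (1.1)–(1.2) depends on the data. For fixed targets and sufficiently small $a/\mu$, there is exactly one. When the observation domains overlap away from the controls, the admissible size of $a/\mu$ cannot be made independent of the targets, and its exact order for large targets is $\nu^3/r$. Theorem 5.1 also has a practical consequence: an algorithm that solves the optimality system may return a solution in a game that has no equilibrium.

Our results do not classify all data. In particular, the following questions remain open:

- Do equilibria exist for all small targets when $\kappa\in\Sigma$? The linearized optimality system is then singular, and the argument of Section 3 does not apply.
- Does Theorem 4.1 hold for an arbitrary common observation domain? The assumption $\Omega\cap\overline\omega\subset\mathcal O$ was needed for (4.3).
- Can equilibria fail to exist for any prescribed pair of disjoint observation domains, or for prescribed domains and large $\kappa$? In Corollary 5.2(2), the domains are constructed.
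- If $\mathcal O_1=\mathcal O_2$, does a quasi-equilibrium exist for all data? Every example given by Theorem 5.1 has one.
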